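# Optimal particle rates for nonlinear filtering with empirical heat-kernel Sinkhorn metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse weighted Laplacian turns a prescribed change of density into a velocity field. We replace it by the extrapolated heat-kernel Sinkhorn metric of a particle ensemble. This gives a feedback particle filter with equal weights that uses no random numbers after time zero. The setting is a flat torus of fixed dimension $d$, a fixed time interval, smooth coefficients and a smooth positive prior; the signal diffusion may be degenerate. Fix any integer $r\ge1$ and start from a randomized lattice of at most $N$ points. Under explicit conditions on the bandwidth and the number of bands, the error against the exact posterior is $O_{\mathbb P}(N^{-1/2-r/d})$ for each $C^r$ test function and $O_{\mathbb P}(N^{-r/d})$ over the $C^r$ unit ball. No approximation with $N$ atoms can improve either exponent. Started from independent prior samples, in a second explicit bandwidth range, the filter has a Gaussian root-$N$ limit whose covariance is the information bound for those samples. The proofs rest on an energy inequality that is uniform in the bandwidth. Its sign survives extrapolation of every order because $\sqrt y/\sinh\sqrt y$ is completely monotone. All results concern the continuous-time system with exact matrix solves.

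**Keywords:** Sinkhorn metric; feedback particle filter; inverse weighted Laplacian; lattice rules; stochastic parabolicity; semiparametric efficiency.

## 1 Introduction

The Wasserstein metric at a density $f$ is computed by solving $-\operatorname{div}(f\nabla\phi)=g$. The energy of $\phi$ is the squared length of the tangent vector $g$, and $\nabla\phi$ is a velocity that realizes it. Schubr [1] showed that Sinkhorn normalization of an independent sample estimates this energy efficiently when $g$ generates an exponential tilt. Bayes' rule is an exponential tilt, so the same construction offers a way to move a sample from prior to posterior. The difficulty is that the particles then generate their own velocity. They cease to be independent, and a direct Lipschitz estimate allows errors to grow exponentially in an inverse power of the bandwidth.

We show that this growth does not occur for smooth filtering models on a torus over a fixed time interval. We use the empirical Sinkhorn metric both for the observation update and in place of the signal noise. The resulting system retains the accuracy of its initial ensemble. For suitable bandwidths and extrapolation orders, a lattice start gives the best possible integration rates at every finite order of smoothness, and an independent start gives the best possible limiting covariance.

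**A motivating example.** At the uniform density on the circle, the Sinkhorn velocity with bandwidth $h$ realizes the fraction
$$s=\frac{h\xi^2/2}{\sinh(h\xi^2/2)}$$
of a requested change at frequency $\xi$. Freeze the gain $K$ and the diffusion coefficient $\sigma$, and keep only the leading terms. An error mode $\zeta$ of our filter then satisfies
$$\mathrm d|\zeta|^2=-\{s\sigma^2+s(1-s)K^2\}\,\xi^2|\zeta|^2\,\mathrm dt .$$
A negative value of the braces at $\xi\approx h^{-1/2}$ would produce growth of order $e^{ct/h}$. Stability for all $K$ and $\sigma$ therefore calls for $0\le s\le1$. Bias removal, however, replaces $s$ by a combination with weights of both signs. Section 5 shows that this combination stays in $[0,1]$ and proves the variable-coefficient version of the calculation.

**Relation to earlier work.** The Sinkhorn metric is due to Lavenant–Luckhardt–Mordant–Schmitzer–Tamanini [2]. Wormell–Reich [3] proved second-order accuracy of Sinkhorn-normalized diffusion maps. From [1] we take the periodic model, the implicit treatment of the scale, the even bias expansion and the multiband weights. Lemma 4.2 repeats that expansion argument at the level of potentials.

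Filters without weights were constructed by Crisan–Xiong [4] and Yang–Mehta–Meyn [5], and our feedback term is that of [5]. Taghvaei–Mehta–Meyn [6] analyzed a diffusion-map approximation of the gain. See [7] for recent Galerkin error estimates and [8] for a survey. The closest finite-particle analysis is by Pathiraja–Stannat [9], who list the joint limit in bandwidth and particle number as an open question. The replacement of diffusion by a velocity appears in Degond–Mustieles [10], and its optimal-transport form for linear Gaussian filtering is developed in [11].

High-order convergence through consistency and linear stability is classical for difference schemes [12] and vortex methods [13]. The symbol calculus [14] and energy estimates for degenerate stochastic equations [15] are also standard. The optimal integration exponents and their lower-bound argument are Bakhvalov's [16], and randomized lattice rules descend from his work; see [17]. What is new here is the bandwidth-uniform analyticity of the Sinkhorn velocity, the symbol of its linearization, the sign of that symbol after extrapolation, and the filtering theorems that follow.

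**Comparison of convergence statements.** The table records what each result approximates and in which regime.

| Work | Object and regime | Conclusion |
|---|---|---|
| Schubr [1] | Scalar energies; independent sample; vanishing bandwidth | Efficient root-$n$ limit, without dynamics |
| Taghvaei et al. [6] | Gain computed from independent samples | Bias and variance analysis at one time |
| Pathiraja–Stannat [9] | Interacting particles on $\mathbb R^d$; fixed bandwidth | Root-$N$ convergence to a regularized mean field, up to a stopping time |
| Taghvaei–Mehta [11] | Deterministic particles; linear Gaussian model | Convergence of mean and covariance |
| Gerber–Chopin [18] | Discrete time; weights and quasi-Monte Carlo resampling | Error $o_{\mathbb P}(N^{-1/2})$ |
| Present work | Smooth nonlinear model on a torus; vanishing bandwidth | Optimal exponents for every integer $r\ge1$; efficient Gaussian limit |

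## 2 Model and main results

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and fix $T<\infty$. Write $\nu(v)$ for the action of a measure or distribution on a function, and identify densities with measures. The signal $S_t\in\mathbb T^d$ and observation $Z_t\in\mathbb R^p$ satisfy
$$\mathrm dS_t=b(S_t)\,\mathrm dt+\sigma(S_t)\,\mathrm dW_t,\qquad \mathrm dZ_t=u(S_t)\,\mathrm dt+\mathrm dW'_t,\qquad S_0\sim\pi_0, \tag{1}$$
where $S_0$ and the Brownian motions $W,W'$ are independent. Throughout, $b,\sigma,u$ are smooth and $\pi_0$ is a smooth strictly positive density. We do not assume ellipticity.

Put $L_2=\frac12\sigma\sigma^{\mathsf T}\!:\!\nabla^2$, $L=b\cdot\nabla+L_2$ and $F_j(\nu)=(u_j-\nu(u_j))\nu$. The conditional law $\pi_t$ of $S_t$ given the observations up to time $t$ solves
$$\mathrm d\pi_t=L^*\pi_t\,\mathrm dt+\sum_jF_j(\pi_t)\{\mathrm dZ^j_t-\pi_t(u_j)\,\mathrm dt\}. \tag{2}$$
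Let $\varphi_t$ be an independent copy of the signal flow, and set $\mathcal Z_t(x)=\exp\{\int_0^tu(\varphi_\tau x)\cdot\mathrm dZ_\tau-\frac12\int_0^t|u(\varphi_\tau x)|^2\mathrm d\tau\}$. Averaging over $\varphi$ only, define
$$Q_tv(x)=\mathbb E^\varphi[v(\varphi_tx)\mathcal Z_t(x)],\qquad \Phi_t(\nu)(v)=\frac{\nu(Q_tv)}{\nu(Q_t1)}. \tag{3}$$
Then $\Phi_t(\nu)$ is the exact posterior for the prior $\nu$, so that $\pi_t=\Phi_t(\pi_0)$. The measure $\rho_t=\nu Q_t$ solves the Zakai equation
$$\mathrm d\rho_t=L^*\rho_t\,\mathrm dt+\sum_ju_j\rho_t\,\mathrm dZ^j_t. \tag{4}$$
For (2)–(4) see [19, Chapter 3].

**The Sinkhorn velocity.** Let $H_h=e^{h\Delta/2}$. Each probability measure $\nu$ has a unique positive continuous Sinkhorn scale $a$, with associated Markov operator $P$:
$$aH_h(a\nu)=1,\qquad Pv=aH_h(av\nu). \tag{5}$$
For a distribution $g$ of mass zero, $aH_h(ag)$ has $\nu$-mean zero. Since $P$ has a strictly positive kernel, $I-P^2$ is invertible on continuous functions of $\nu$-mean zero. The metric operator of [2] is
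$$G_{h,\nu}\,g=h(I-P^2)^{-1}[aH_h(ag)]. \tag{6}$$
Fix a number of bands $J\ge1$ and, with the weights of [1], put
$$G_\nu=\sum_{\ell=0}^{J-1}c_\ell\,G_{2^{-\ell}h,\nu},\qquad \sum_\ell c_\ell=1,\qquad \sum_\ell c_\ell4^{-\ell i}=0\quad(1\le i<J). \tag{7}$$
The gains and the diffusion velocity are
$$K_j(\nu)=\nabla G_\nu F_j(\nu),\qquad V(\nu)=\nabla G_\nu L_2^*\nu . \tag{8}$$
For an empirical measure, they are computed from one matrix scaling per band and finite linear solves.

**The particle system.** An initial ensemble is a random list $X_0^1,\dots,X_0^n$, with $n\le N$, independent of $(S,Z)$. Put $\mu_t=n^{-1}\sum_i\delta_{X^i_t}$. With the fields (8) evaluated at $\mu_t$, the particles solve the Itô equations
$$\mathrm dX^i_t=(b+V)(X^i_t)\,\mathrm dt+\sum_j\Big[K_j(X^i_t)\Big\{\mathrm dZ^j_t-\frac{u_j(X^i_t)+\mu_t(u_j)}2\,\mathrm dt\Big\}+\frac12(K_j\cdot\nabla)K_j(X^i_t)\,\mathrm dt\Big]. \tag{9}$$
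The last derivative acts on the spatial argument only. The finite matrices $I+P$ and $I-P+\Pi_\nu$, where $\Pi_\nu v=\nu(v)1$, are invertible even when sites coincide. The implicit function theorem therefore makes the coefficients smooth on the compact space $(\mathbb T^d)^n$. Hence (9) has a unique global strong solution, without any cutoff.

**The lattice ensemble.** Fix a smooth diffeomorphism $\Theta$ of $\mathbb T^d$ that carries Lebesgue measure to $\pi_0$; one exists by Moser's theorem [20]. Set
$$X_0^i=\Theta(iy/n+U),\qquad 1\le i\le n,$$
where $U$ is uniform on $\mathbb T^d$ and independent of $(n,y)$. If $d=1$, take $y=1$ and $n$ uniform on the integers in $(N/2,N]$. If $d\ge2$, take a prime $n\in(N/2,N]$ and draw $y$ uniformly from $\{0,\dots,n-1\}^d$, conditioned on
$$l\cdot y\not\equiv0\pmod n\quad\text{for all } l\in\mathbb Z^d \text{ with } 0<|l|_\infty\le n^{1/d}/8 .$$
Section 7 shows that this event has probability at least $1/2$.

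Let $\mathcal C_r$ be the set of $C^r$ functions whose derivatives of orders $0,\dots,r$ are bounded by one.

**Theorem 2.1 (Optimal particle rates).** *Let $r\ge1$ be an integer and $h=N^{-\beta}$, where*
$$0<\beta<2/d,\qquad \beta(2J-1)\ge 1/2+r/d .$$
*Start (9) from the lattice ensemble. Then*
$$\sup_{t\le T}\ \sup_{v\in\mathcal C_r}|\mu_t(v)-\pi_t(v)|=O_{\mathbb P}(N^{-r/d}), \tag{10}$$
*and, uniformly over deterministic $t\le T$ and $v\in\mathcal C_r$,*
$$|\mu_t(v)-\pi_t(v)|=O_{\mathbb P}(N^{-1/2-r/d}). \tag{11}$$
*Both exponents are optimal. There is $c=c(d,r)>0$ such that, for each $t$, every random signed measure $\nu$ with at most $N$ atoms satisfies*
$$\sup_{v\in\mathcal C_r}|\nu(v)-\pi_t(v)|\ge c(\min\pi_t)N^{-r/d},\qquad \sup_{v\in\mathcal C_r}\mathbb P\big\{|\nu(v)-\pi_t(v)|\ge c(\min\pi_t)N^{-1/2-r/d}\big\}\ge\tfrac3{16}.$$

The lattice ensemble requires a known prior. The next result requires only samples from it.

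**Theorem 2.2 (Gaussian limit and information bound).** *Start (9) from $N$ independent samples of $\pi_0$, with $h=N^{-\beta}$ and $0<\beta<1/(d+3)$. For every $J\ge1$, smooth $v$ and $\epsilon>0$,*
$$\sup_{t\le T}|\mu_t(v)-\Phi_t(\mu_0)(v)|=O_{\mathbb P}\big(h^{2J}+N^{-1}h^{-d-2-\epsilon}\big). \tag{12}$$
*If $1/(4J)<\beta<1/(2d+4)$, then for each $t\le T$*
$$\sqrt N\{\mu_t(v)-\pi_t(v)\}=\frac1{\sqrt N}\sum_{i=1}^N\psi_{t,v}(X^i_0)+o_{\mathbb P}(1),\qquad \psi_{t,v}=\frac{Q_t(v-\pi_t(v))}{\pi_0(Q_t1)}. \tag{13}$$
*In that range, for finitely many pairs $(t,v)$, the joint conditional law given $Z$ converges weakly, in probability, to the centered Gaussian law with covariance $\pi_0(\psi_{t,v}\psi_{t',v'})$. For almost every fixed observation path, this covariance is the semiparametric information bound for estimating the values $\Phi_t(\pi_0)(v)$ from $N$ samples of an unknown smooth positive prior.*

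Thus signal propagation contributes no limiting variance of its own. For instance, take Brownian motion on the circle, $u=0$, a uniform prior and $v=\sqrt2\cos\xi x$ with $\xi\ne0$. The variance in (13) is $e^{-t\xi^2}$, whereas independently simulated particles have variance one.

Both theorems follow from a stability result for general ensembles. For $\xi\in2\pi\mathbb Z^d$ put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $E^{m,k}$ be the Hilbert space with norm
$$\|\zeta\|_{m,k}^2=\sum_\xi w_{m,k}(\xi)^2|\hat\zeta(\xi)|^2,\qquad w_{m,k}(\xi)=\langle\xi\rangle^m\langle\sqrt h\,\xi\rangle^k . \tag{14}$$
In particular $E^{m,0}=H^m$. Write $\mathcal D_\nu=-\operatorname{div}(\nu\nabla\,\cdot\,)$. Let $\Xi_t$ be the flow obtained from (8)–(9) on replacing $\mu_t$ by $\pi_t$ and $G_\nu$ by $\mathcal D_\nu^{-1}$. It depends only on $Z$, and Section 6 verifies that it is smooth and carries $\pi_0$ to $\pi_t$.

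**Theorem 2.3 (Bandwidth-uniform stability).** *Fix $J\ge1$, $m>d/2+1$ and $0<\gamma\le1$. Let $h=h_N\to0$ and $\delta=\delta_N$ be deterministic, with $h^{2J}\le\delta\le h^{1+\gamma}$. Suppose that $\|\mu_0-\pi_0\|_{m,-k}=O_{\mathbb P}(\delta)$ for some $k$. Then, for every sufficiently large $k$,*
$$\sup_{t\le T}\|\mu_t-\pi_t\|_{m,-k}=O_{\mathbb P}(\delta). \tag{15}$$
*Moreover*
$$\frac1n\sum_i\sup_{t\le T}\operatorname{dist}\big(X^i_t,\Xi_t(X^i_0)\big)=O_{\mathbb P}(\delta/h), \tag{16}$$
*and for every smooth $v$ and $\epsilon>0$,*
$$\sup_{t\le T}|\mu_t(v)-\Phi_t(\mu_0)(v)|=O_{\mathbb P}(h^{2J}+h^{-1-\epsilon}\delta^2). \tag{17}$$

**Admissible choices.** In dimension two, $J=2$ and $\beta=5/6$ give the rate $N^{-5/2}$ in (11) for $r=4$. In dimension three, $J=3$ and $\beta=1/11$ give (13). Even a single band, started from the lattice ensemble, has error $O_{\mathbb P}(h^2)$ on smooth test functions for every $0<\beta<2/d$. This follows from (15) and the initial estimate (34) below.

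## 3 Two-scale spaces and real symbols

Call a family $\mathcal F$ of probability densities *admissible* if it is bounded in $C^\infty$ and uniformly bounded below by a positive constant. In Sections 3–5, estimates hold for all $f\in\mathcal F$ and $0<h\le h_0\le1$. The constants and $h_0$ may depend on $\mathcal F$, the model, $J$ and the indices in the estimate.

From $\sqrt h\langle\xi\rangle\le\langle\sqrt h\xi\rangle\le\langle\xi\rangle$ and Gaussian decay we get, for all real indices,
$$\|v\|_{m+1,k}\le h^{-1/2}\|v\|_{m,k+1},\qquad \|H_hv\|_{m,k'}\le C\|v\|_{m,k}. \tag{18}$$
Replacing $h$ by $2^{-\ell}h$ gives equivalent norms. For $k\ge0$ the norm $\|v\|_{m,k}$ is equivalent to $\|v\|_{H^m}+h^{k/2}\|v\|_{H^{m+k}}$. By this fact and duality, an operator bounded on every $H^m$ is bounded on every $E^{m,k}$, uniformly in $h$.

Let $e_h(\xi)=e^{-h|\xi|^2/2}$ and $\lambda=1+(1-e_h)/h$. Then $\lambda$ is comparable to $w_{2,-2}$, and $\nabla\lambda=\xi e_h$. Define
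$$\Gamma_h(\omega,\phi)=h^{-1}\{\phi H_h\omega-H_h(\phi\omega)\}.$$

**Lemma 3.1 (Products and the heat commutator).** *If $m>d/2$ and $k\in\mathbb R$, then*
$$\|\phi\omega\|_{m,k}\le C\|\phi\|_{m,|k|}\|\omega\|_{m,k}. \tag{19}$$
*If $m>d/2+1$ and $k\ge0$, then*
$$\|\Gamma_h(\omega,\phi)\|_{m-1,k+2}\le C\|\omega\|_{m,-k}\|\phi\|_{m+1,k}. \tag{20}$$

*Proof.* Let $\xi$ and $\eta$ be the frequencies of $\omega$ and $\phi$. Peetre's inequality and $\langle\xi+\eta\rangle^m\le C(\langle\xi\rangle^m+\langle\eta\rangle^m)$ give
$$w_{m,k}(\xi+\eta)\le Cw_{m,k}(\xi)\,w_{m,|k|}(\eta)\,(\langle\xi\rangle^{-m}+\langle\eta\rangle^{-m}).$$
Since $\langle\cdot\rangle^{-m}\in\ell^2$, the Cauchy–Schwarz and Young inequalities prove (19).

The bilinear multiplier of $\Gamma_h$ is $\lambda(\xi+\eta)-\lambda(\xi)$. With $\varrho=\min(|\xi|,|\xi+\eta|)$, its modulus is at most
$$e^{-h\varrho^2/2}\min\{h^{-1},\,|\eta|(|\xi|+|\eta|)\}\le Ce^{-h\varrho^2/2}\langle\xi\rangle\langle\eta\rangle^2\langle\sqrt h\eta\rangle^{-2}.$$
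Here the first entry of the minimum is used when $\sqrt h|\eta|\ge1$, and the second otherwise. One of $|\xi|,|\xi+\eta|$ equals $\varrho$ and the other is at most $\varrho+|\eta|$. Therefore
$$e^{-h\varrho^2/2}\langle\sqrt h(\xi+\eta)\rangle^{k+2}\langle\sqrt h\xi\rangle^k\le C\langle\sqrt h\eta\rangle^{k+2}.$$
The multiplier times $w_{m-1,k+2}(\xi+\eta)$ is thus bounded by
$$Cw_{m,-k}(\xi)\,w_{m+1,k}(\eta)\,(\langle\xi\rangle^{1-m}+\langle\eta\rangle^{1-m}),$$
and (20) follows as before. □

Because the signal may be degenerate, we cannot use dissipation to absorb first-order errors. We instead track real symbols to two orders.

An operator has *order* $(m,k)$ if it maps $E^{m',k'}$ to $E^{m'-m,k'-k}$ with a uniform bound, for all $m',k'$. For example, the scalar $h$ has order $(-2,2)$. Let $S^{m,k}$ consist of the real functions on $\mathbb T^d\times\mathbb R^d$ with uniform bounds
$$|\partial_x^{\,q}\partial_\xi^{\,q'}\alpha(x,\xi)|\le C_{q,q'}\,w_{m-|q'|,k}(\xi).$$
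Set $\operatorname{Op}(\alpha)e^{i\xi\cdot x}=\alpha(x,\xi)e^{i\xi\cdot x}$. For $\alpha\in S^{m,k}$ we write
$$O\sim_{m,k}\alpha$$
if $O-\operatorname{Op}(\alpha+i\tilde\alpha)$ has order $(m-2,k)$ for some $\tilde\alpha\in S^{m-1,k}$. This relation is real-linear. It persists if $k$ is increased or if an element of $S^{m-2,k}$ is added to $\alpha$.

Direct differentiation gives $w_{m,k}\in S^{m,k}$, $1/\lambda\in S^{-2,2}$ and $1/(1+e_h)\in S^{0,0}$. Any real Schwartz function of $\sqrt h\xi$ lies in $S^{0,k}$ for all $k$.

**Lemma 3.2 (Calculus of real symbols).** *If $O\sim_{m,k}\alpha$ and $O'\sim_{m',k'}\alpha'$, then $O$ has order $(m,k)$ and*
$$OO'\sim_{m+m',k+k'}\alpha\alpha',\qquad O^*\sim_{m,k}\alpha,\qquad iO\sim_{m+1,k}0,$$
*where the adjoint is taken in $L^2$. If $\phi$ is real and bounded in $C^\infty$, then $i\Gamma_h(\cdot,\phi)\sim_{1,k}e_h\,\nabla\phi\cdot\xi$ for every $k$.*

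*Proof.* Suppose the matrix entry of an operator from frequency $\xi$ to $\xi+\eta$ is bounded by $C_q\langle\eta\rangle^{-q}w_{m,k}(\xi)$ for every $q$. The Peetre and Young inequalities then show that it has order $(m,k)$. This applies to $\operatorname{Op}(\alpha)$, whose entry is the spatial Fourier coefficient $\hat\alpha(\eta,\xi)$.

The entries of $\operatorname{Op}(\alpha)\operatorname{Op}(\alpha')$ and of $\operatorname{Op}(\alpha)^*$ are respectively $\sum_{\eta'}\hat\alpha(\eta-\eta',\xi+\eta')\hat\alpha'(\eta',\xi)$ and $\hat\alpha(\eta,\xi+\eta)$. Taylor expansion of the second argument about $\xi$ gives
$$\operatorname{Op}(\alpha\alpha'-i\nabla_\xi\alpha\cdot\nabla_x\alpha')\qquad\text{and}\qquad\operatorname{Op}(\alpha-i\nabla_x\cdot\nabla_\xi\alpha).$$
The remainders obey the entry bound with the first index lowered by two. In each case the correction of one lower order is purely imaginary, which proves the product and adjoint rules. The third rule follows from $i(\alpha+i\tilde\alpha)=i\alpha-\tilde\alpha$.

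Finally, the entry of $\Gamma_h(\cdot,\phi)$ is $\{\lambda(\xi+\eta)-\lambda(\xi)\}\hat\phi(\eta)$, and $\nabla\lambda\in S^{1,k}$ for every $k$. Expansion to second order gives
$$\operatorname{Op}\big(-i\nabla\phi\cdot\nabla\lambda-\tfrac12\nabla^2\phi:\nabla^2\lambda\big),$$
with a remainder of order $(-1,k)$. □

In particular $\mathcal D_f\sim_{2,0}f|\xi|^2$, while $L^*$ and $L_2^*$ both have symbol $-\frac12|\sigma^{\mathsf T}\xi|^2$ at order $(2,0)$. For a real field $K$ bounded in $C^\infty$, we have $-i\operatorname{div}(K\,\cdot)\sim_{1,0}K\cdot\xi$.

**Lemma 3.3 (Energy criterion).** *Suppose $\mathsf A\sim_{2,0}\alpha_0$, $i\mathsf B_j\sim_{1,0}\alpha_j$ for $1\le j\le p$, and*
$$2\alpha_0+\sum_j\alpha_j^2=-\sum_l\chi_l(\xi)\,(Y_l(x)\cdot\xi)^2 .$$
*Here the last sum is finite, $0\le\chi_l\in S^{0,0}$, and the real fields $Y_l$ are bounded in $C^\infty$. Then, for all $m,k$ and $\zeta\in E^{m+2,k}$,*
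$$2\operatorname{Re}\langle\mathsf A\zeta,\zeta\rangle_{m,k}+\sum_j\|\mathsf B_j\zeta\|_{m,k}^2\le C\|\zeta\|_{m,k}^2. \tag{21}$$

*Proof.* By Lemma 3.2, conjugation with $\operatorname{Op}(w_{m,k})$ leaves the symbols unchanged. We may therefore work in $L^2$. The operator
$$O_0=\sum_l(-iY_l\cdot\nabla)^*\operatorname{Op}(\chi_l)(-iY_l\cdot\nabla)$$
is nonnegative. The symmetric operator $O=\mathsf A+\mathsf A^*+\sum_j\mathsf B_j^*\mathsf B_j+O_0$ satisfies $O\sim_{2,0}0$. Up to a bounded operator it thus equals $i\operatorname{Op}(\tilde\alpha)$ with $\tilde\alpha\in S^{1,0}$. The symmetric part of $i\operatorname{Op}(\tilde\alpha)$ is bounded by the adjoint formula above. Hence $O$ is bounded, and dropping $O_0$ gives (21). □

## 4 Population expansions and uniform measure perturbation

For the scale $a$ at $\nu$, write $\omega=a\nu$ and $M=h^{-1}(I-P)+\Pi_\nu$. Since $aH_h\omega=1$,
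$$M\phi=a\Gamma_h(\omega,\phi)+\nu(\phi),\qquad G_{h,\nu}\,g=M^{-1}(I+P)^{-1}[aH_h(ag)]. \tag{22}$$
We use the second formula to extend $G_{h,\nu}$ to distributions of any mass.

**Lemma 4.1 (Population scale and inverses).** *At $\nu=f\in\mathcal F$, the scale has an asymptotic expansion in powers of $h$ in every $H^m$, with leading term $f^{-1/2}$. The operators $(I+P)^{-1}$ and $(I+a\omega H_h)^{-1}$ have order $(0,0)$, and $M^{-1}$ has order $(-2,2)$. Moreover*
$$(I+P)^{-1}\sim_{0,2}\frac1{1+e_h},\qquad (I+a\omega H_h)^{-1}\sim_{0,2}\frac1{1+e_h},\qquad M^{-1}\sim_{-2,4}\frac1{a\omega\lambda}. \tag{23}$$

*Proof.* Let $\mathsf H(h)=\sum_i(h\Delta/2)^i/i!$ as a formal series. The equation $\mathsf a\mathsf H(\mathsf af)=1$ has a unique formal solution with leading term $f^{-1/2}$, since each new coefficient enters multiplied by $2\sqrt f$. Its truncation at degree $q$ solves (5) up to $O(h^{q+1})$ in $H^m$.

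At this truncation, the derivative of the quadratic map $a\mapsto aH_h(af)$ is $f^{-1/2}(I+H_h)f+O(h)$. It is uniformly invertible on the algebra $H^m$, $m>d/2$. The contraction principle yields a solution within $O(h^{q+1})$ of the truncation. That solution is positive, so it is the Sinkhorn scale.

Now $a\omega=1+O(h)$ and $I+P=\omega^{-1}(I+a\omega H_h)\omega$. A Neumann series gives $(I+a\omega H_h)^{-1}=(I+H_h)^{-1}+O(h)$ on every $E^{m,k}$. The error has order $(-2,2)$, which proves the assertions about these two inverses.

For the last inverse, put $\Lambda=\operatorname{Op}(\lambda)$. Then
$$M=a(\Lambda+U_h)\omega,\qquad U_h=\frac{H_h\omega-\omega}{h\omega}-1+a^{-1}\Pi_f\,\omega^{-1}.$$
As $h\to0$, $U_h$ tends in operator norm on each $E^{m,k}$ to the operator $U_0$ determined by
$$f^{-1/2}(\Lambda_0+U_0)f^{1/2}=\tfrac12f^{-1}\mathcal D_f+\Pi_f,\qquad \Lambda_0=I-\Delta/2 .$$
Also $\Lambda^{-1}-\Lambda_0^{-1}\to0$ in norm, because the multipliers converge uniformly. By elliptic theory, $I+\Lambda_0^{-1}U_0$ is invertible on every $H^m$, uniformly over the precompact family $\mathcal F$. It is therefore uniformly invertible on each $E^{m,k}$, and so is $I+\Lambda^{-1}U_h$ for small $h$. Thus $(\Lambda+U_h)^{-1}$ has order $(-2,2)$. It differs from $\Lambda^{-1}$ by $-\Lambda^{-1}U_h(\Lambda+U_h)^{-1}$, which has order $(-4,4)$. This completes (23). □

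**Lemma 4.2 (Even expansion of the potential).** *Let $g$ have mass zero and range over a bounded subset of $C^\infty$. Normalize $\mathcal D_f^{-1}g$ to have $f$-mean zero. In every $H^m$,*
$$G_{h,f}\,g=\mathcal D_f^{-1}g+O(h^2),\qquad G_f\,g=\mathcal D_f^{-1}g+O(h^{2J}).$$

*Proof.* We follow the reversal argument of [1]. On smooth inputs, $P$ has the expansion
$$\mathsf P=\mathsf a\mathsf H\mathsf af=I-\tfrac h2f^{-1}\mathcal D_f+\cdots,$$
which preserves $f$-means. Since $\mathsf H(-h)=\mathsf H(h)^{-1}$, the series $1/(f\mathsf a(h))$ solves the formal scaling equation at $-h$. By uniqueness it equals $\mathsf a(-h)$, and hence $\mathsf P(-h)=\mathsf P(h)^{-1}$.

The series $(\mathsf P^{-1}-\mathsf P)/h$ is therefore even, with leading term $f^{-1}\mathcal D_f$. It follows that $h^{-1}(I-\mathsf P^2)\phi=\mathsf P(g/f)$ has an even formal solution $\sum_ih^{2i}\phi_i$. Its coefficients are smooth, have $f$-mean zero, and begin with $\phi_0=\mathcal D_f^{-1}g$.

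The sum over $i<J$ solves the actual equation $(I+P)M\phi=P(g/f)$ up to $O(h^{2J})$ in $H^m$. Both inverses are uniformly bounded on $H^m$ by Lemma 4.1, so that sum approximates $G_{h,f}g$ to the same order. The weights (7) cancel its terms with $1\le i<J$. □

To write the equation for the empirical measure, define
$$\begin{aligned}B_j(\nu)&=-\operatorname{div}(\nu K_j),\qquad R_j(\nu)=B_j(\nu)-F_j(\nu)\qquad(1\le j\le p),\\ R_0(\nu)&=-\operatorname{div}(\nu V)-L_2^*\nu-\tfrac12\textstyle\sum_j\operatorname{div}(K_jR_j),\\ A(\nu)&=L^*\nu+R_0(\nu)-\textstyle\sum_j\nu(u_j)B_j(\nu).\end{aligned}\tag{24}$$
Itô's formula applied to (9) gives
$$\mathrm d\mu_t=A(\mu_t)\,\mathrm dt+\sum_jB_j(\mu_t)\,\mathrm dZ^j_t. \tag{25}$$
Indeed, put $v_j=K_j\cdot\nabla v$. The $j$th feedback term contributes to $\mathrm d\mu_t(v)$ the amount
$$\mu_t(v_j)\{\mathrm dZ^j_t-\mu_t(u_j)\,\mathrm dt\}+\tfrac12\{\mu_t(K_j\cdot\nabla v_j)-F_j(\mu_t)(v_j)\}\,\mathrm dt,$$
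and the last braces equal $R_j(\mu_t)(v_j)$. Setting all the residuals $R_j$ to zero turns (25) into the filtering equation (2). Lemma 4.2 shows that, in every $H^m$,
$$R_j(f)=O(h^{2J})\qquad(0\le j\le p). \tag{26}$$

Now fix $m>d/2+1$ and $k\ge m+d+2$, and abbreviate $\|\zeta\|_*=\|\zeta\|_{m,2-k}$. This norm is finite on measures. Primes will denote derivatives at $f$.

**Proposition 4.3 (Uniform Taylor bound).** *There is $c>0$, independent of $h$ and $f$, such that the maps (8) and (24) extend analytically to $\nu=f+\zeta$ with $\zeta(1)=0$ and $\|\zeta\|_*\le c$. On this ball,*
$$\|K_j(\nu)-K_j(f)\|_{C^1}+h^{1/2}\|V(\nu)-V(f)\|_{C^1}\le C\|\zeta\|_*, \tag{27}$$
$$\|\Psi(\nu)-\Psi(f)-\Psi'\zeta\|\le Ch^{-1}\|\zeta\|_*^2. \tag{28}$$
*In (28), $\Psi$ is $A$ or $R_0$ with the norm of $E^{m,-k}$, or $\Psi$ is $B_j$ or $R_j$, $j\ge1$, with the norm of $E^{m+1,-k}$.*

*Proof.* Complexify the spaces. By (18) and (19), $(a,\nu)\mapsto aH_h(a\nu)$ is a polynomial map from $E^{m,k+2}\times E^{m,-k}$ to $E^{m,k+2}$ with uniformly bounded coefficients. Its $a$-derivative at the population scale is $(I+P)a^{-1}$, which is uniformly invertible. The implicit function theorem gives bounded holomorphic maps $a\in E^{m,k+2}$ and $\omega\in E^{m,-k}$ on an $E^{m,-k}$ ball of fixed radius about $f$.

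By Lemma 3.1 and (22), the operators
$$aH_ha:E^{m-1,-k}\to E^{m-1,k+2},\qquad I+P:E^{m-1,k+2}\to E^{m-1,k+2},\qquad M:E^{m+1,k}\to E^{m-1,k+2}$$
are bounded and holomorphic there. The last two are uniformly invertible at $f$. Neumann series on a smaller fixed ball make
$$G_\nu:E^{m-1,-k}\to E^{m+1,k}$$
bounded and holomorphic as well. If $\nu$ is a probability measure in this ball, the constructed scale is real and positive, being uniformly close to the population scale. Uniqueness then identifies the extension with (5)–(7).

On the corresponding $\|\cdot\|_*$ ball, $F_j(\nu)$ and $h^{1/2}L_2^*\nu$ are bounded in $E^{m-1,-k}$. Hence $K_j$ and $h^{1/2}V$ are bounded in $E^{m,k}\subset C^1$. Applying (19) to each product and (18) to each divergence shows that $h^{1/2}B_j$ and $h^{1/2}R_j$, $j\ge1$, are bounded in $E^{m,1-k}$. One further application bounds $hB_j,hR_j$ in $E^{m+1,-k}$ and $hR_0,hA$ in $E^{m,-k}$. Cauchy's estimates on half the ball give (27) and (28). □

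## 5 Linearized dynamics and the energy inequality

Define
$$s_h(\xi)=\frac{h|\xi|^2/2}{\sinh(h|\xi|^2/2)},\qquad s=\sum_\ell c_\ell\,s_{2^{-\ell}h}.$$
Both belong to $S^{0,k}$ for every $k$.

**Lemma 5.1 (Extrapolation preserves the unit interval).** *For every $J\ge1$, $0\le s\le1$.*

*Proof.* Euler's product gives
$$\chi(y):=\frac{\sqrt y}{\sinh\sqrt y}=\prod_{i\ge1}\Big(1+\frac y{\pi^2i^2}\Big)^{-1}.$$
This is the Laplace transform of a convergent sum of independent exponential variables, a classical observation [21]. Hence $(-1)^q\chi^{(q)}\ge0$ for all $q$. By the mean value theorem for divided differences, every divided difference of order $q$ has the sign $(-1)^q$.

We have $s(0)=1$. For $\xi\ne0$, put $y_\ell=4^{-\ell}(h|\xi|^2/2)^2$. Conditions (7) say that $s(\xi)$ is the value at zero of the polynomial interpolating $\chi$ at $y_0,\dots,y_{J-1}$. Newton's formula and its remainder give
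$$s(\xi)=\sum_{q<J}\chi[y_0,\dots,y_q]\prod_{\ell<q}(-y_\ell),\qquad 1-s(\xi)=\chi[y_0,\dots,y_{J-1},0]\prod_{\ell<J}(-y_\ell).$$
Every term on both right sides is nonnegative. □

The derivatives below are computed in directions of mass zero. We use the resulting formulas to extend them to all distributions.

**Proposition 5.2 (Symbol of the Sinkhorn velocity).** *Let $g$ be real, of mass zero and bounded in $C^\infty$. For every $k$, the operator $G_f$ has order $(-2,k)$, and the derivative of $\nu\mapsto G_\nu g$ at $f$ has order $(-1,k)$. If $O_g$ is the derivative of $\nu\mapsto\mathcal D_\nu G_\nu g$ at $f$, then*
$$\mathcal D_fG_f\sim_{0,0}s,\qquad iO_g\sim_{1,0}(1-s)\,(\nabla G_fg)\cdot\xi. \tag{29}$$

*Proof.* Consider one band first. The factor $H_h$ absorbs any loss in the second index. Equations (22) and (23), with $\omega=af$, therefore give for every $k$
$$G_{h,f}\sim_{-2,k}\frac{e_h}{f\lambda(1+e_h)}.$$
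Since $\lambda-1=(1-e_h)/h$,
$$\frac{|\xi|^2e_h}{\lambda(1+e_h)}=s_h-\frac{s_h}\lambda,\qquad \frac{s_h}{\lambda}\in S^{-2,k}. \tag{30}$$
Thus $\mathcal D_fG_{h,f}\sim_{0,0}s_h$.

Put $z=(I+P)^{-1}aH_h(ag)$ and $\phi=M^{-1}z$. These functions and $\Gamma_h(\omega,\phi)$ are bounded in $C^\infty$. Let dots denote derivatives in the direction $\zeta$. Differentiating $aH_h\omega=1$, $\omega=a\nu$, $z=aH_h(ag-\omega z)$ and $M\phi=z$ yields
$$\begin{aligned}\dot\omega&=(I+a\omega H_h)^{-1}(a\zeta),\qquad \dot a=-a^2H_h\dot\omega,\\ (I+P)\dot z&=\dot az/a+aH_h(\dot ag-\dot\omega z),\\ M\dot\phi&=-a\Gamma_h(\dot\omega,\phi)+\{\dot z-\dot a\Gamma_h(\omega,\phi)-\zeta(\phi)\}.\end{aligned}$$
The map $\zeta\mapsto\zeta(\phi)$ has every order. Each other term in the braces is built from real smooth multiplications, the first two inverses in (23), and at least one factor $H_h$. The operator in braces therefore has a real symbol at order $(0,k)$ for every $k$. After multiplication by $i$, its symbol at order $(1,k)$ is zero.

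The commutator assertion in Lemma 3.2 now shows that $\zeta\mapsto\dot\phi$ has order $(-1,k)$. It also shows that $\zeta\mapsto i\mathcal D_f\dot\phi$ has, at order $(1,0)$, the symbol
$$-f|\xi|^2\cdot\frac1{a\omega\lambda}\cdot a\cdot e_h\,(\nabla\phi\cdot\xi)\cdot\frac a{1+e_h}.$$
By (30), this may be replaced by $-s_h\nabla\phi\cdot\xi$. Variation of $\mathcal D_\nu$ itself adds $-i\operatorname{div}(\zeta\nabla\phi)$, whose symbol is $\nabla\phi\cdot\xi$.

Write $\phi^{(\ell)}$ for the potential in band $\ell$. Summing over the bands gives
$$iO_g\sim_{1,0}(\nabla G_fg)\cdot\xi-\sum_\ell c_\ell\,s_{2^{-\ell}h}\,\nabla\phi^{(\ell)}\cdot\xi .$$
Lemma 4.2 gives $\phi^{(\ell)}-G_fg=O(h^2)$ in $C^\infty$, and $h\,s_{2^{-\ell}h}\,\xi\in S^{-1,0}$. We may thus replace each $\phi^{(\ell)}$ by $G_fg$, which proves (29). □

**Proposition 5.3 (Uniform energy inequality).** *The operators $B_j'$ have order $(1,0)$, and $A',R_0',\dots,R_p'$ have order $(2,0)$. Inequality (21) holds with $\mathsf A=A'$ and $\mathsf B_j=B_j'$.*

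*Proof.* Put $\kappa_j=K_j(f)\cdot\xi$. The operator $F_j'\zeta=(u_j-f(u_j))\zeta-\zeta(u_j)f$ has a real symbol at order $(0,0)$. Since $B_j'=O_{F_j(f)}+\mathcal D_fG_fF_j'$, Proposition 5.2 gives
$$iB_j'\sim_{1,0}(1-s)\kappa_j,\qquad iR_j'\sim_{1,0}(1-s)\kappa_j\qquad(j\ge1).$$
Next,
$$R_0'\zeta=(\mathcal D_fG_f-I)L_2^*\zeta+O_{L_2^*f}\,\zeta-\tfrac12\sum_j\operatorname{div}(K_jR_j'\zeta)-\tfrac12\sum_j\operatorname{div}\big((K_j'\zeta)R_j(f)\big).$$
At order $(2,0)$, the first term has symbol $\frac12(1-s)|\sigma^{\mathsf T}\xi|^2$ and the second has symbol zero. The third is $-\frac12\sum_j[-i\operatorname{div}(K_j\,\cdot)][iR_j']$, with symbol $-\frac12(1-s)\sum_j\kappa_j^2$. The fourth has order $(-1,0)$, because $K_j'$ has order $(0,k)$ for every $k$ and $R_j(f)=O(h)$.

The derivative of $\nu(u_j)B_j(\nu)$ also has symbol zero at order $(2,0)$. Adding $L^*$, we obtain
$$A'\sim_{2,0}\alpha_0:=-\tfrac12s|\sigma^{\mathsf T}\xi|^2-\tfrac12(1-s)\sum_j\kappa_j^2 .$$
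Consequently
$$2\alpha_0+\sum_j(1-s)^2\kappa_j^2=-s|\sigma^{\mathsf T}\xi|^2-s(1-s)\sum_j\kappa_j^2 .$$
By Lemma 5.1, both $s$ and $s(1-s)$ are nonnegative. Lemma 3.3 applies. □

For the comparison (17) we also need the linearized residuals to be small in weak norms.

**Lemma 5.4 (Weak consistency of the derivative).** *Fix $m,k$ as in Proposition 4.3 and $\epsilon>0$. For every sufficiently large $q$ and every real $\zeta$ of mass zero,*
$$\|R_j'\zeta\|_{H^{-q}}\le Ch^{J-1/2-\epsilon/2}\|\zeta\|_{H^{m-k}}\qquad(0\le j\le p).$$

*Proof.* Fix a smooth real $g$ of mass zero. The densities $f+tg$, with $f\in\mathcal F$ and $|t|$ small, form an admissible family. Apply (26) to this family, and apply (28) with $t=h^{J+1/2}$. Since $\|\cdot\|_{H^{m-k}}\le\|\cdot\|_{m,-k}$,
$$\|R_j'g\|_{H^{m-k}}\le C_g(h^{2J}/t+t/h)=2C_gh^{J-1/2}.$$
Bandwidths bounded away from zero are covered by the order bound in Proposition 5.3. The uniform boundedness principle, on the Fréchet space of smooth functions of mass zero, now gives $l\ge0$ such that
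$$\|R_j'g\|_{H^{m-k}}\le Ch^{J-1/2}\|g\|_{H^l}$$
uniformly in $f$, $h$ and $g$.

Split $\zeta$ at frequency $h^{-\vartheta}$, where $\vartheta=\epsilon/(2l+2k)$. The low part has $H^l$ norm at most $Ch^{-\epsilon/2}\|\zeta\|_{H^{m-k}}$, so the last display handles it. Since $R_j'$ has order $(2,0)$, the high part contributes at most $Ch^{\vartheta(q-2+m-k)}\|\zeta\|_{H^{m-k}}$. This is small enough when $q$ is large. □

## 6 Nonlinear stability

We begin with three preliminary facts.

**Change of measure.** Consider the reference law under which $Z$ is a Brownian motion independent of the initial ensemble. The actual joint law of the ensemble and $Z$ has density $\pi_0(Q_T1)$ with respect to it. This density is a fixed integrable function of $Z$, so $O_{\mathbb P}$ bounds transfer from the reference law to the actual law. We work under the reference law in this section.

**Localization.** The density of $\pi_0Q_t$ is
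$$\mathbb E^\varphi\big[(\pi_0\mathcal Z_t/\det\nabla\varphi_t)\circ\varphi_t^{-1}\big].$$
The integrand is positive and continuous in time with values in $C^\infty$. By the moment estimates for smooth stochastic flows [22, Chapter 4], the supremum over $t\le T$ of each of its $C^l$ norms is integrable. Thus, almost surely, $\pi_t$ is strictly positive and is continuous in $t$ with values in $C^\infty$.

Choose a lower bound, and a bound for each $C^l$ norm, with summable exceptional probabilities. This gives an admissible family $\mathcal F$ and a stopping time $\tau\le T$ such that $\pi_t\in\mathcal F$ for $t\le\tau$, with $\mathbb P(\tau<T)$ as small as we wish. It suffices to prove each estimate up to $\tau$.

**The exact flow.** The fields defining $\Xi_t$ are adapted and continuous in time with values in $C^\infty$. Hence $\Xi_t$ is a flow of smooth diffeomorphisms, continuous in $t$ in every $C^l$ norm [22, Section 4.6]. Denote its fields by $\bar K_j$ and $\bar V$, and put $\mathsf B_j=-\operatorname{div}(\bar K_j\,\cdot)$. The image of $\pi_0$ under $\Xi_t$ solves the linear equation
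$$\mathrm d\nu=\Big[-\operatorname{div}((b+\bar V)\nu)+\tfrac12\sum_j\mathsf B_j\{\mathsf B_j\nu-(u_j+\pi_t(u_j))\nu\}\Big]\mathrm dt+\sum_j\mathsf B_j\nu\,\mathrm dZ^j .$$
So does $\pi_t$, because $\mathsf B_j\pi_t=F_j(\pi_t)$ and $-\operatorname{div}(\bar V\pi_t)=L_2^*\pi_t$. Lemma 3.3 applies to this equation, with an empty sum on the right side of its hypothesis. Itô's formula and Gronwall's inequality for the difference give
$$\pi_t(v)=\pi_0(v\circ\Xi_t). \tag{31}$$

*Proof of Theorem 2.3.* We may assume $0<\epsilon<\gamma$. The hypothesis on $\mu_0$ persists when $k$ increases. Put $\zeta_t=\mu_t-\pi_t$, $k_1=m+d$ and $\theta=2/(k-k_1)$, and take $k$ so large that $0<\theta(4J+k_1)\le\epsilon$.

*Step 1: the derivative loss.* The remainder (28) involves a stronger norm than the one we propagate. We recover the difference from the fact that $\zeta_t$ is a difference of probability measures. The bound $|\hat\zeta_t|\le2$ gives $\|\zeta_t\|_{m,-k_1}\le Ch^{-k_1/2}$. Hölder's inequality then yields
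$$\|\zeta_t\|_*\le C\|\zeta_t\|_{m,-k}^{1-\theta}\,h^{-\theta k_1/2}.$$
Since $\delta\ge h^{2J}$, for every $D\ge1$
$$\|\zeta_t\|_{m,-k}\le D\delta\quad\Longrightarrow\quad\|\zeta_t\|_*^2\le CD^2h^{-\epsilon}\delta^2. \tag{32}$$

*Step 2: the energy estimate.* Fix $1\le D_0<D$ and work on the initial event $\Omega_0=\{\|\zeta_0\|_{m,-k}\le D_0\delta\}$. Let $\tau'$ be the minimum of $\tau$ and the first time that $\|\zeta_t\|_{m,-k}$ reaches $D\delta$. For large $N$ and $t\le\tau'$, (32) places $\zeta_t$ in the ball of Proposition 4.3 and gives
$$h^{-1}\|\zeta_t\|_*^2\le CD^2h^{\gamma-\epsilon}\delta\le\delta .$$
Subtract (2) from (25) and expand at $f=\pi_t$. By (26) and (28),
$$\mathrm d\zeta=(A'\zeta+g_0)\,\mathrm dt+\sum_j(B_j'\zeta+g_j)\,\mathrm dZ^j,\qquad \|g_0\|_{m,-k}+\sum_j\|g_j\|_{m+1,-k}\le C\delta,$$
where $C$ does not depend on $D$. The extra derivative on $g_j$ controls the cross term in Itô's formula:
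$$|\langle B_j'\zeta,g_j\rangle_{m,-k}|\le\|B_j'\zeta\|_{m-1,-k}\|g_j\|_{m+1,-k}\le C\delta\|\zeta\|_{m,-k}.$$
For fixed $N$, the stopped process is bounded in $E^{m+2,-k}$. Itô's formula therefore applies to $\|\zeta\|_{m,-k}^2$, and its stochastic integral is a martingale. Proposition 5.3 bounds the drift by $C(\|\zeta\|_{m,-k}^2+\delta^2)$. Gronwall's inequality gives
$$\mathbb E\big[1_{\Omega_0}\|\zeta_{\tau'}\|_{m,-k}^2\big]\le CD_0^2\delta^2,\qquad\text{hence}\qquad\mathbb P(\Omega_0,\ \tau'<\tau)\le CD_0^2/D^2 .$$
Choosing first $D_0$ and then $D$ large proves (15). By (32) we also have
$$\sup_{t\le T}\|\zeta_t\|_*^2=O_{\mathbb P}(h^{-\epsilon}\delta^2). \tag{33}$$

*Step 3: trajectories.* By (27), (33) and Lemma 4.2, the drift and diffusion fields in (9) differ from those of $\Xi_t$ by $O_{\mathbb P}(\delta/h)$, uniformly in space and time. Stop at $\tau$, or earlier if this difference reaches $D\delta/h$. Up to that time the fields of $\Xi_t$ have a deterministic Lipschitz bound. Lift both trajectories to $\mathbb R^d$. Conditionally on the initial ensemble, the Doob and Gronwall inequalities give
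$$\mathbb E\sup_t|X^i_t-\Xi_t(X^i_0)|^2\le CD^2\delta^2/h^2$$
for every $i$, with the supremum taken up to the stopping time. Averaging over $i$ proves (16).

*Step 4: comparison with the exact update of $\mu_0$.* Expand each residual at $\pi_t$, using (26), (28), (15), (33) and Lemma 5.4. For a large fixed $q$,
$$\sup_{t\le T}\sum_{j=0}^p\|R_j(\mu_t)\|_{H^{-q}}=O_{\mathbb P}\big(h^{2J}+h^{J-1/2-\epsilon/2}\delta+h^{-1-\epsilon}\delta^2\big).$$
The middle term is the geometric mean of the other two. The right side is thus $O_{\mathbb P}(\delta')$, where $\delta'=h^{2J}+h^{-1-\epsilon}\delta^2$.

Let $\mathcal E_t$ solve $\mathrm d\mathcal E_t=\mathcal E_t\,\mu_t(u)\cdot\mathrm dZ_t$ with $\mathcal E_0=1$. It is a positive martingale, so $\sup_t\mathcal E_t=O_{\mathbb P}(1)$. By (4), (24), (25) and the product rule, the difference $\tilde\zeta_t=\mathcal E_t\mu_t-\mu_0Q_t$ starts at zero and satisfies
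$$\mathrm d\tilde\zeta=\{L^*\tilde\zeta+\mathcal E_tR_0(\mu_t)\}\,\mathrm dt+\sum_j\{u_j\tilde\zeta+\mathcal E_tR_j(\mu_t)\}\,\mathrm dZ^j .$$
Lemma 3.3 applies in $H^{-q}$ with $\mathsf A=L^*$ and $\mathsf B_j=u_j$. Stop when the forcing terms reach a large multiple of $\delta'$, and repeat the Gronwall and exit-time argument of Step 2. This gives $\sup_t\|\tilde\zeta_t\|_{H^{-q}}=O_{\mathbb P}(\delta')$. Finally,
$$\mu_t(v)-\Phi_t(\mu_0)(v)=\frac{\tilde\zeta_t(v)-\mu_t(v)\tilde\zeta_t(1)}{\mu_0(Q_t1)} .$$
The denominator is at least $\min_{t\le T,\,x}Q_t1(x)$, a positive random variable that does not depend on $N$. This proves (17). □

## 7 Lattice ensembles and optimal rates

For a continuous function $w$, write
$$\mathcal I(w)=\frac1n\sum_{i=1}^nw(iy/n+U)-\int w\,\mathrm dx .$$
The following estimates are of the classical type in [16, 17]. We prove them in the equal-weight form needed here.

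**Lemma 7.1 (Initial quadrature).** *For real $q>d/2$ and integer $r\ge1$,*
$$|\mathcal I(w)|\le CN^{-q/d}\|w\|_{H^q},\qquad |\mathcal I(w)|\le CN^{-r/d}\|w\|_{C^r},\qquad \mathbb E\,\mathcal I(w)^2\le CN^{-1-2r/d}\|w\|_{C^r}^2 .$$

*Proof.* Let $\mathcal L=\{l\in\mathbb Z^d:l\cdot y\equiv0\bmod n\}$ and $\varrho=n^{1/d}/8$. Suppose first that $d\ge2$. Before conditioning, each $l\notin n\mathbb Z^d$ lies in $\mathcal L$ with probability $1/n$. There are at most $(3\varrho)^d\le n/2$ vectors with $0<|l|_\infty\le\varrho$. The conditioning event therefore has probability at least $1/2$, and after conditioning $\mathbb P(l\in\mathcal L)\le2/n$ for $l\notin n\mathbb Z^d$.

In every dimension the group $\mathcal L$ is $\varrho$-separated, and as a function of $U$ the error has the Fourier series
$$\mathcal I(w)=\sum_{l\in\mathcal L\setminus\{0\}}\hat w(2\pi l)\,e^{2\pi il\cdot U}.$$
Separation gives $\sum_{l\in\mathcal L\setminus\{0\}}|l|^{-2q}\le C\varrho^{-2q}$, and Cauchy–Schwarz proves the first bound. The rule is exact on trigonometric polynomials of degree at most $\varrho$. Jackson's approximation theorem then gives the second.

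Parseval's identity gives $\mathbb E\,\mathcal I(w)^2=\sum_{l\ne0}\mathbb P(l\in\mathcal L)|\hat w(2\pi l)|^2$. For $d\ge2$, separating the vectors in $n\mathbb Z^d$ bounds this by
$$C(n^{-1}\varrho^{-2r}+n^{-2r})\|w\|_{H^r}^2,$$
and $2r\ge1+2r/d$. For $d=1$, only $|l|>N/2$ contributes. Such an integer has at most $2|l|/N$ divisors in $(N/2,N]$, so $\mathbb P(l\in\mathcal L)\le4|l|/N^2$. The sum is then at most $CN^{-1-2r}\|w\|_{H^r}^2$. □

*Proof of Theorem 2.1.* Fix $m>d/2+1$. Composition with $\Theta$ is bounded on Sobolev spaces. For large $k$, Lemma 7.1 and $\beta<2/d$ give
$$\|\mu_0-\pi_0\|_{m,-k}\le h^{-k/2}\|\mu_0-\pi_0\|_{H^{m-k}}\le CN^{m/d-k(1/d-\beta/2)}\le Ch^{2J}. \tag{34}$$
Theorem 2.3 therefore applies with $\delta=h^{2J}$ and $\gamma=1$. Functions in $\mathcal C_r$ are uniformly Lipschitz, so (16) and (31) yield
$$\sup_{t\le T}\sup_{v\in\mathcal C_r}\big|\mu_t(v)-\pi_t(v)-\mathcal I(v\circ\Xi_t\circ\Theta)\big|=O_{\mathbb P}(h^{2J-1})=O_{\mathbb P}(N^{-1/2-r/d}).$$
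The $C^r$ norms of $v\circ\Xi_t\circ\Theta$, over all $t\le T$ and $v\in\mathcal C_r$, are bounded by one almost surely finite function of $Z$. The second bound of Lemma 7.1 proves (10). Since $Z$ is independent of $(n,y,U)$, the third bound applies conditionally on $Z$. Chebyshev's inequality then proves (11).

For the lower bounds, partition the torus into $\lceil(2N)^{1/d}\rceil^d$ equal cubes. In the interior of each cube place a rescaled nonnegative bump $v_i\in\mathcal C_r$ with $\int v_i\ge2cN^{-1-r/d}$. The supports are disjoint, so every signed sum of distinct bumps lies in $\mathcal C_r$. At least $N$ cubes contain no atom of $\nu$, and for each of them
$$(\pi_t-\nu)(v_i)\ge2c(\min\pi_t)N^{-1-r/d}.$$
Summing these bumps proves the first lower bound.

For the second, take $v=\sum_i\pm v_i$ over all cubes, with fair signs independent of each other and of $(\nu,Z)$. Given $(\nu,Z)$, the error is a Rademacher sum with standard deviation at least $2c(\min\pi_t)N^{-1/2-r/d}$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its modulus is at least half its standard deviation with probability at least $3/16$. Fubini's theorem selects a deterministic choice of signs with the stated property. □

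## 8 Gaussian limit and canonical gradient

*Proof of Theorem 2.2.* For independent samples and $k\ge m+d$,
$$\mathbb E\|\mu_0-\pi_0\|_{m,-k}^2\le N^{-1}\sum_\xi w_{m,-k}(\xi)^2\le CN^{-1}h^{-m-d/2}.$$
Set $\delta=\max\{h^{2J},N^{-1/2}h^{-m/2-d/4}\}$. As $m\downarrow d/2+1$, the exponent of $h$ in the second entry tends to $(1/\beta-d-1)/2$. This exceeds one because $\beta<1/(d+3)$. Theorem 2.3 thus applies for all $m$ sufficiently close to $d/2+1$. In (17), take both $m-d/2-1$ and the loss in the exponent small. This gives (12).

If $1/(4J)<\beta<1/(2d+4)$, the right side of (12) is $o_{\mathbb P}(N^{-1/2})$ for small $\epsilon$. Formula (3) gives the exact identity
$$\Phi_t(\mu_0)(v)-\pi_t(v)=\frac{\pi_0(Q_t1)}{\mu_0(Q_t1)}\,\mu_0(\psi_{t,v}).$$
Conditionally on $Z$, the functions $Q_t1$ and $\psi_{t,v}$ are fixed and bounded, and $\pi_0(\psi_{t,v})=0$. The law of large numbers sends the ratio to one, which proves (13). The multivariate central limit theorem applies to the linear term for almost every $Z$. By Markov's inequality, the remainder is also conditionally negligible in probability. This proves the Gaussian limit.

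Now fix an observation path. For a smooth score $g$ with $\pi_0(g)=0$, differentiation of the ratio in (3) gives
$$\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0}\Phi_t\big((1+\theta g)\pi_0\big)(v)=\pi_0(g\,\psi_{t,v}).$$
Such scores are dense in the mean-zero subspace of $L^2(\pi_0)$, which contains $\psi_{t,v}$. Hence $\psi_{t,v}$ is the canonical gradient. By the convolution theorem [23, Theorem 25.20], the limit law of any regular estimator is the convolution of the stated Gaussian law with another probability law. Its covariance is therefore the information bound. □

## 9 Parameter regime and scope

The lattice theorem allows the kernel width $\sqrt h$ to exceed the interparticle distance $N^{-1/d}$ by an arbitrarily small power of $N$. It imposes no smallness condition on the gain or the time horizon, and no lower bound on the signal noise. The bandwidth ranges for independent samples are sufficient, and we do not claim that they are sharp.

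The constants depend on the dimension, the horizon, the order $r$ and finitely many derivatives of the model. The theorems give no bound that is uniform in $T$ or $d$, and they do not cover boundaries or unbounded state spaces. Optimality refers to the number of particles. The cost of time discretization and of inexact matrix solves is not analyzed, and no computational advantage over grid or spectral solvers for (4) is asserted.
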